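\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bP{\mathbf{P}}

\begin{document}

\title{The Price of Convergence for Memoryless Rules in the Game of Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of ages of Saurav and Vaze, $N$ nodes share a collision channel without knowing $N$, and each adjusts its transmission probability from its own age and cost. The nodes reach an equilibrium, but its age is exponential in $N$. We determine how far this can be improved by a continuous, memoryless update rule that all nodes apply simultaneously, in the limit of long frames. If best response converges from every start for every $N$, then the equilibrium age is at least $\exp(\Omega(\sqrt N))$ whatever the utility function, and one utility attains this order. With a constant learning rate $\kappa$, the best age of a convergent rule is $\exp(\Theta(N^{\kappa/2}))$. If the rate is a non-decreasing function $\kappa(p)$ of the transmission probability, linear age is possible exactly when $\int_0^1\kappa(p)\,dp/p<\infty$. Finally, for averaging rules with a constant rate below one, even giving up convergence does not make the worst-case long-run age polynomial, and we find its optimal growth.
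\end{abstract}

\section{Introduction}
Suppose that many small devices report to one monitor over a shared channel, and that none of them knows how many others are present. The freshness of their reports is measured by the age of information \cite{kyg}. If the number $N$ of devices were known, each could transmit with probability $1/N$ and obtain an age of about $eN$ slots \cite{ky}. When $N$ is unknown, this probability has to be learned.

Saurav and Vaze \cite{sv} (see also \cite{sv2}) proposed a learning algorithm that uses only a node's own age and transmission cost. Their analysis has two steps: $(i)$ the algorithm follows the best response for a \emph{virtual} utility, and $(ii)$ best response converges to a unique Nash equilibrium (NE) for every $N$. Measured by the virtual utility, this NE is asymptotically optimal. Its age, however, grows exponentially with $N$. Since the virtual utility is a design choice, it is natural to ask how much a better choice can achieve.

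Lack of coordination alone does not explain the large age. Stochastic approximation can hold the channel near its best load when $N$ is unknown \cite{hvl,hajek}. In particular, Tang, Heydaryan and Luo \cite{thl} obtain the equilibrium probability $1/(N+O(1))$, and hence linear age, with step sizes that decrease in time or are small enough for the given network. Chen, Low and Doyle \cite{cld} design utilities for random access and give sufficient conditions for convergence. Protocols that react to the instantaneous age or learn a schedule also perform well \cite{yu,dak}. Games with prescribed age-based payoffs are studied in \cite{gkcr,bzz}. We know of no earlier lower bound that applies to all utility functions at once.

A decreasing step size has a drawback, noted in \cite{sv}: a network that has run for a long time reacts slowly when nodes join or leave. We therefore study rules that do not change with time. These include the best response strategy of \cite{sv}, and its learning algorithm with the learning rate held fixed.

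The \textbf{main result} of this paper is a tight tradeoff between learning rate and age for continuous, memoryless rules with simultaneous updates and long frames. If such a rule has constant learning rate $\kappa$ and converges from every start for every $N$, its equilibrium age is $\exp(\Omega(N^{\kappa/2}))$. An explicit rule attains this order. Best response is the case $\kappa=1$. Thus, as long as step $(ii)$ is kept, the age in \cite{sv} can be reduced from $\exp(\Theta(N))$ to $\exp(\Theta(\sqrt N))$ and no further. We also determine which state-dependent rates permit linear age, and how much averaging rules gain if they are allowed to oscillate.

The obstruction is overshoot, because all nodes react to the same congestion at once. This effect is classical in Cournot competition \cite{theo,bj}. In congestion control, local stability is likewise known to limit the product of the gain and the steepness of the feedback \cite{jt}. A local argument is not enough here. Since $N$ is an integer, a best response can be made flat near each of its equilibria, so that all of them are locally stable. We instead compare pairs of nearby loads, apply the period-two argument of Coppel \cite{coppel} in a network whose size is chosen for that pair, and multiply the resulting inequalities.

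\section{System Model}
We use the model of \cite{sv}. There are $N\ge2$ nodes, each of which always has a fresh packet. A transmission succeeds if it is the only one in its slot. Slots are grouped into frames, and in each slot of frame $t$, node $\ell$ transmits independently with probability $p_\ell(t)$. Write $\bP=(p_1,\dots,p_N)$ and $q_\ell=\prod_{i\ne\ell}(1-p_i)$.

As in the analysis of \cite{sv}, the frame length tends to infinity first. By \cite[Lemma 1]{sv}, the average cost of node $\ell$ in a frame is then proportional to $p_\ell$, and its time-averaged age is $1/(p_\ell q_\ell)-1$. We count age from one, and define the age of the network as
\begin{equation}
A(\bP)=\frac1N\sum_{\ell=1}^N\frac1{p_\ell q_\ell}.
\end{equation}
By the AM--GM inequality, the minimum of $A$ is $N(1-1/N)^{1-N}\sim eN$. The cost and age of a node carry the same information as the pair $(p_\ell,q_\ell)$. This leads to the following definition.

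\begin{definition}\label{def:rule}
Let $I$ be $(0,1)$ or $[0,1]$. A \emph{local rule} is a continuous map $F:I^2\to I$ together with a continuous \emph{target} $B:[0,1]\to[0,1]$, such that $F(p,q)=p$ exactly when $p=B(q)$. We require $B(1)>0$, i.e., a node on an empty channel wants to transmit. Neither map depends on $N$, and all nodes update by
\begin{equation}
p_\ell(t+1)=F(p_\ell(t),q_\ell(t)).
\end{equation}
An \emph{equilibrium} is a vector with $p_\ell=B(q_\ell)$ for all $\ell$. The rule is \emph{convergent} if $\bP(t)$ converges for every $N\ge2$ and every $\bP(1)\in(0,1)^N$.
\end{definition}

Any limit with finite age is an equilibrium. If a design lets the rule depend on the cost per transmission, our lower bounds apply to its networks with equal costs.

\begin{definition}\label{def:rate}
Let $\kappa:(0,1)\to(0,1]$ be non-decreasing, for example a constant. A local rule has \emph{rate at least $\kappa$} if
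\begin{equation}\label{eq:rate}
\frac{F(p,q)-p}{B(q)-p}\ge\kappa(p)
\end{equation}
for all $p,q\in(0,1)$ with $p/2\le B(q)\le2p$ and $B(q)\ne p$.
\end{definition}

In words, a node that is within a factor two of its target closes at least a fraction $\kappa$ of the gap. Neither $F$ nor $B$ needs to be monotone or differentiable.

\begin{remark}\label{rem:examples}
Let $U(p,q)$ be a continuous utility on $[0,1]^2$ with a unique maximizer $B(q)$ over $p\in[p^{min},1]$, where $p^{min}\ge0$ and $B(1)>0$. Then $B$ is continuous, and the equilibria are the NEs. Best response, $F=B(q)$, has rate $1$.

If $\partial_pU$ is continuous and $U$ is $\mu$-strongly concave in $p$, projected gradient ascent with step $\eta$ has rate at least $\min\{1,\eta\mu\}$. Indeed, $\partial_pU\le-\mu(p-B)$ for $p>B$. For $p<B$, either $\partial_pU\ge\mu(B-p)$, or $B=p^{min}$ and the projection gives $F\ge B$. In \cite{sv}, $\partial_pU=e^{-\alpha p}-(1+e^{-\rho}q)p$, so $\mu=1$.
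\end{remark}

It is convenient to work with \emph{loads}. Put $x(p)=-\ln(1-p)$, and
\[
x_\ell=x(p_\ell),\quad X=\sum_\ell x_\ell,\quad y_\ell=-\ln q_\ell=\sum_{i\ne\ell}x_i .
\]
Each node can compute $X=-\ln((1-p_\ell)q_\ell)$. We will often use that $x(p)/p$ is increasing and that
\begin{equation}\label{eq:x}
p\le x(p)\le p\,(1+x(p)).
\end{equation}
The second inequality is the same as $x(p)\le p/(1-p)$.

\section{Learning Rate Versus Age}
We first state the four results of the paper. For a rate $\kappa$, let
\begin{equation}
H(N)=\exp\Big(\frac12\int_{1/N}^1\frac{\kappa(p)}p\,dp\Big).
\end{equation}
For a constant rate, $H(N)=N^{\kappa/2}$.

\begin{theorem}\label{thm:lower}
For every convergent local rule with rate at least $\kappa$, there is a constant $c>0$, depending only on $B$, such that for all $N\ge2$ every equilibrium satisfies
\[
A(\bP)\ge\frac N{12}\exp\big(cH(N)\big).
\]
\end{theorem}

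The exponent $\kappa/2$ cannot be increased. For a constant $\kappa\in(0,1]$, consider the rule
\begin{equation}\label{eq:algo}
\begin{split}
p_\ell(t+1)&=(1-\kappa)p_\ell(t)+\kappa\,g(X(t)),\\
g(X)&=\tfrac12(1+X)^{1-2/\kappa},\qquad g(\infty)=0.
\end{split}
\end{equation}
The idea of a common signal computed from the idle probability $e^{-X}$ comes from \cite{hajek,thl}. What matters here is the choice of $g$. Like the algorithm of \cite{sv}, rule \eqref{eq:algo} is gradient ascent with step $\kappa$ on a $1$-strongly concave virtual utility, namely
\begin{equation}\label{eq:util}
U(p,q)=\int_0^pg\big(-\ln((1-s)q)\big)\,ds-\frac{p^2}2 .
\end{equation}

\begin{theorem}\label{thm:upper}
Rule \eqref{eq:algo} has rate at least $\kappa$. For every $N\ge2$, it converges from every start to its unique equilibrium $\bP^*$, and
\[
A(\bP^*)\le4^{1/\kappa}N\exp(N^{\kappa/2}).
\]
For $\kappa=1$, best response for \eqref{eq:util} also converges to $\bP^*$ from every start in $(0,1)^N$.
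\end{theorem}

\begin{corollary}
Among the utilities of Remark~\ref{rem:examples} whose best response is convergent, the smallest possible growth of the age at NE is $\exp(\Theta(\sqrt N))$.
\end{corollary}

The corollary concerns the NE itself. Its lower bound therefore holds for any algorithm that reaches this NE, including one with a decreasing learning rate as in \cite{sv}.

Theorem~\ref{thm:lower} shows that $A/N\to\infty$ whenever $H$ is unbounded. The converse also holds.

\begin{theorem}\label{thm:linear}
A convergent local rule with rate at least $\kappa$ and equilibrium age $O(N)$ exists if and only if $\int_0^1\kappa(p)\,dp/p<\infty$. In that case, one such rule converges to a unique equilibrium with the asymptotically optimal age $(1+o(1))eN$.
\end{theorem}

For example, the rate $1/\ln^2(e/p)$ permits linear age, while the rate $1/\ln(e/p)$ does not.

One may instead keep a constant rate and accept oscillation. For $\kappa\in(0,1)$, an \emph{averaging rule} is a rule of the form
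\[
F(p,q)=(1-\kappa)p+\kappa\,G(p,q),
\]
where $G:[0,1]^2\to[0,1]$ is continuous and non-increasing in $p$, and $G(0,1)>0$. Examples are \eqref{eq:algo} and every damped best response, $G=B(q)$. Define the worst-case long-run age
\[
\bar A(N)=\sup_{\bP(1)\in(0,1)^N}\ \limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau A(\bP(t)).
\]

\begin{theorem}\label{thm:osc}
Fix $\kappa\in(0,1)$. Every averaging rule, convergent or not, satisfies
\[
\limsup_{N\to\infty}\frac{\ln\ln\bar A(N)}{\sqrt{\ln N}}\ge\sqrt{8\ln\frac1{1-\kappa}},
\]
and some averaging rule attains equality.
\end{theorem}

Thus oscillation helps, but $\bar A(N)$ is never bounded by a polynomial, or even by $\exp((\ln N)^{O(1)})$. The rest of this section proves Theorem~\ref{thm:lower}. The other three theorems are proved in the appendices.

\subsection{An Obstruction to Convergence}
If $n+1$ nodes start with equal probabilities, these remain equal and follow the scalar map
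\[
f_n(p)=F(p,(1-p)^n).
\]
The next lemma is a form of Coppel's argument \cite{coppel}. We give a proof because $I$ may be open.

\begin{lemma}\label{lem:swap}
Let $f:I\to I$ be continuous, and suppose that every orbit starting in $(0,1)$ converges. Then there are no $0<a<a'<1$ with $f(a)\ge a'$ and $f(a')\le a$.
\end{lemma}
\begin{IEEEproof}
Suppose there are, and choose $z\in[a,a')$ with $f(z)=a'$. Then $f(z)>z\ge f^2(z)$, where $f^2=f\circ f$. A point of $(0,1)$ that is fixed by $f^2$ must be fixed by $f$, so $f^2(z)<z$.

Let $d$ be the largest fixed point of $f$ in $(0,z)$, and let $d=0$ if there is none. By continuity, $f(s)>s>f^2(s)$ on $(d,z]$. This forces $f(s)>z$ on $(d,z]$, since otherwise $f^2(s)>f(s)>s$. Letting $s\downarrow d$ shows that $d$ is not a fixed point, so $d=0$. If $0\in I$, continuity also gives $f(0)\ge z$ and $f^2(0)=0$. Hence the orbit of $z$ alternates between values at least $z$ and values at most $f^2(z)<z$, a contradiction.
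\end{IEEEproof}

\subsection{Growth of the Equilibrium Load}
Fix a convergent rule with rate at least $\kappa$, and let $b(y)=B(e^{-y})$. For real $v\ge1$, define
\begin{equation}
Y(v)=\min\{y\ge0:\ y\ge v\,b(y)\}.
\end{equation}
Since $b$ is continuous, $b\le1$ and $b(0)>0$, we have $0<Y(v)\le v$ and $b(Y(v))=Y(v)/v$. It follows that $Y$ is strictly increasing. Put $c_1=Y(1)/2$.

\begin{lemma}\label{lem:step}
Let $1\le v<w\le2v$, and suppose that $D=\frac12(w-v-Y(w)-1)$ is positive. Then
\[
Y(w)\ge Y(v)\big(1+\kappa(c_1/w)\,D/w\big).
\]
\end{lemma}
\begin{IEEEproof}
Choose an integer $n\in[v+D,v+D+1]$, so that $n+Y(w)\le w-D$. Define $a<a'$ by $nx(a)=Y(v)$ and $nx(a')=Y(w)$. Then $a\ge1-e^{-Y(1)/w}\ge c_1/w$. In the network of $n+1$ nodes, the targets at $a$ and $a'$ are $b(Y(v))=nx(a)/v$ and $b(Y(w))=nx(a')/w$. By \eqref{eq:x},
\begin{align*}
1+\frac Dw\le\frac nv&\le\frac{b(Y(v))}a\le\frac{n+Y(v)}v\le2,\\
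\frac12\le\frac nw&\le\frac{b(Y(w))}{a'}\le\frac{n+Y(w)}w\le1-\frac Dw .
\end{align*}
So \eqref{eq:rate} applies at both points. With $\delta=\kappa(c_1/w)D/w$, it gives
\[
f_n(a)\ge(1+\delta)a,\qquad f_n(a')\le(1-\delta)a'\le\frac{a'}{1+\delta}.
\]
Lemma~\ref{lem:swap} now forces $a'/a>1+\delta$. Finally, $Y(w)/Y(v)=x(a')/x(a)\ge a'/a$.
\end{IEEEproof}

\begin{lemma}\label{lem:load}
For all $N\ge2$, $Y(N-1)\ge Y(1)^{3/2}H(N)/200$.
\end{lemma}
\begin{IEEEproof}
For $N\le6^4$, this follows from $H(N)\le36$ and $Y(1)\le1$. For $j\ge6$, let
\[
\kappa_j=\kappa(c_1/j^4),\quad S_j=\sum_{i=7}^j\frac{2\kappa_i}i,\quad Z_j=\ln Y(j^4)-S_j .
\]
Let $j\ge7$. If $Y(j^4)>j^2$, then $Z_j\ge0$, because $S_j\le2\ln j$. Otherwise, Lemma~\ref{lem:step} applies to $v=(j-1)^4$ and $w=j^4$, with $D/w\ge2/j-4/j^2$. Using $\ln(1+s)\ge s-s^2/2$, we get $Z_j\ge Z_{j-1}-6/j^2$. Since $Z_6\ge\ln Y(1)$ and $\sum_{j\ge7}6/j^2\le1$, the two cases together give $Z_j\ge\ln Y(1)-1$ for all $j\ge6$.

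Now let $j^4<N\le(j+1)^4$ with $j\ge6$. As $\kappa$ is non-decreasing and $1/i\ge\ln(1+1/i)$,
\[
S_j\ge\frac12\int_{c_1/(j+1)^4}^{c_1/7^4}\frac{\kappa(p)}p\,dp\ge\ln H(N)-\frac12\ln\frac{7^4}{c_1}.
\]
Therefore $Y(N-1)\ge Y(j^4)\ge Y(1)\sqrt{c_1}\,H(N)/(49e)$. The lemma follows since $49\sqrt2\,e<200$.
\end{IEEEproof}

\subsection{From Load to Age}
Let $\bP$ be any equilibrium, not necessarily symmetric. If some $p_\ell$ is $0$ or $1$, then $A(\bP)=\infty$. Otherwise, a node $\ell$ with the smallest probability has
\[
y_\ell\ge(N-1)p_\ell=(N-1)b(y_\ell),
\]
so $X\ge y_\ell\ge Y(N-1)$.

Set aside one node with the largest probability. Every other node $i$ has $y_i\ge X/2$. The success probabilities $p_iq_i$ of these $N-1$ nodes therefore sum to at most $Xe^{-X/2}\le3e^{-X/3}$. By the Cauchy--Schwarz inequality,
\[
A(\bP)\ge\frac{(N-1)^2}{3N}e^{X/3}\ge\frac N{12}e^{X/3}.
\]
Together with Lemma~\ref{lem:load}, this proves Theorem~\ref{thm:lower} with $c=Y(1)^{3/2}/600$.

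\section{Numerical Results}
Table~\ref{tab} lists approximate values of $A/N$, obtained from the equilibrium equations and not by simulation. For \cite{sv} we take $p^{min}=0.05$ and $\alpha=\ln10$, the largest value that its Lemma~2 permits. This gives $p\approx0.399$.

\begin{table}[htbp]
\caption{Equilibrium age divided by $N$.}\label{tab}
\centering
\begin{tabular}{l|ccc}
 & $N=10^2$ & $N=10^4$ & $N=10^6$\\\hline
Utility of \cite{sv} & $2\cdot10^{20}$ & $>10^{2200}$ & $>10^{220000}$\\
\eqref{eq:algo}, $\kappa=1$ & $120$ & $5\cdot10^{28}$ & $10^{304}$\\
\eqref{eq:algo}, $\kappa=1/2$ & $3.6$ & $280$ & $6.5\cdot10^{9}$\\
\eqref{eq:algo}, $\kappa=1/10$ & $4.4$ & $3.0$ & $2.7$\\
Optimum, $N$ known & $2.7$ & $2.7$ & $2.7$
\end{tabular}
\end{table}

For $\kappa=1$, the loss is large already at moderate $N$. For $\kappa=1/10$, we have $N^{\kappa/2}<2$ up to a million nodes, and the age is within a factor two of the optimum at each size shown. The growth forced by Theorem~\ref{thm:lower} then appears only in much larger networks.

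\section{Conclusion}
A better virtual utility reduces the age in the game of ages to $\exp(\Theta(\sqrt N))$, and convergence of best response prevents any further reduction. More generally, a constant learning rate $\kappa$ costs $\exp(\Theta(N^{\kappa/2}))$, while a rate that shrinks like $1/\ln^2(e/p)$ already permits the optimal age. These results concern memoryless rules with simultaneous updates, long frames and arbitrary starting points. They do not cover additional memory, asynchronous updates, or the noise of finite frames.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}
Let $\theta=1-\kappa$ and $\beta=2/\kappa-1=(1+\theta)/(1-\theta)\ge1$. The rate follows from Remark~\ref{rem:examples}. At an equilibrium, every $p_\ell$ equals $g(X)$. So all nodes use the unique root $p^*$ of $p=\phi(p)$, where $\phi(p)=g(Nx(p))$. Note that
\begin{equation}\label{eq:phi}
\phi(p)\le\frac1{2(1+Np)}.
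\end{equation}

\emph{Age.} As $p^*<1/2$, the load $X^*=Nx(p^*)$ satisfies $X^*\le2Np^*=N(1+X^*)^{-\beta}$. Hence $X^*\le N^{\kappa/2}$, and
\[
A(\bP^*)\le2(1+X^*)^\beta e^{X^*}\le4^{1/\kappa}N\exp(N^{\kappa/2}).
\]

\emph{Equal starting values.} Let $f(p)=\theta p+\kappa\phi(p)$. We use Coppel's theorem \cite{coppel}: if a continuous map of a compact interval into itself has no orbit of least period two, then every orbit converges to a fixed point.

Suppose that $f(a)=a'$ and $f(a')=a$ with $a<a'$. Then $a'\le\phi(a)$, so \eqref{eq:phi} gives $a'\le1/2$ and $2Naa'<1$. Also $a-\theta a'=\kappa\phi(a')>0$. With $r=a'/a$,
\begin{equation}\label{eq:ratio}
\frac{\phi(a)}{\phi(a')}=\frac{r-\theta}{1-\theta r}\ge r^\beta .
\end{equation}
The inequality holds because both sides equal $1$ at $r=1$, and
\[
\frac{d}{d\ln r}\ln\frac{r-\theta}{1-\theta r}=\frac{1-\theta^2}{1+\theta^2-\theta(r+1/r)}\ge\beta .
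\]
On the other hand, $x(p)/p=\sum_{i\ge0}p^i/(i+1)$ has derivative at most $2$ on $(0,1/2]$. Therefore
\[
N\Big(\frac{x(a')}{a'}-\frac{x(a)}a\Big)\le2N(a'-a)<\frac1a-\frac1{a'} .
\]
This says that $1+Nx(a')<r(1+Nx(a))$, which contradicts \eqref{eq:ratio}. So every orbit of $f$ converges to $p^*$.

\emph{Arbitrary starting values.} By \eqref{eq:phi}, $N(p^*)^2<1/2$, and hence $Np^*/(1-p^*)<1+X^*$. Thus
\[
f'(p^*)=\theta-(1+\theta)\frac{Np^*}{(1-p^*)(1+X^*)}\in(-1,1).
\]
So $f$ contracts a neighbourhood of $p^*$, and by compactness $f^k\to p^*$ uniformly on $[0,1]$.

Under \eqref{eq:algo}, each difference $p_\ell-p_1$ is multiplied by $\theta$ in every frame. By uniform continuity, $p_1(t+k)-f^k(p_1(t))\to0$ as $t\to\infty$, for each fixed $k$. Letting $k\to\infty$ gives $\bP(t)\to\bP^*$.

\emph{Best response for $\kappa=1$.} Against the load $y\in(0,\infty)$, the best response $B\in(0,1/2)$ and its load $h=x(B)$ satisfy $y=1/(2B)-1-h$. Since $h\ge B$,
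\[
-\frac{dy}{d\ln h}=h\Big(\frac{1-B}{2B^2}+1\Big)\ge\frac{1-B}{2B}\ge y+\frac12 .
\]
After one step, all $y_\ell\le N$, and on this range $|d\ln h/d\ln y|\le N/(N+1/2)$. Let $d=\max_\ell|\ln(x_\ell/x(p^*))|$. Each $\ln y_\ell$ is within $d$ of its equilibrium value. Hence every further step multiplies $d$ by at most $N/(N+1/2)$, which completes the proof.

\section{Proof of Theorem~\ref{thm:linear}}
Necessity follows from Theorem~\ref{thm:lower}. For sufficiency, set $\kappa(s)=1$ for $s\ge1$, and define
\begin{align*}
\gamma(s)&=\min\Big\{\frac1{1+s},\ 2\kappa(2s)+4s\Big\},\\
T(s)&=\exp\Big(-\int_0^s\frac{\gamma(u)}u\,du\Big).
\end{align*}
The integral is finite by assumption. The function $T$ is continuous and strictly decreasing, $T(0)=1$, and $sT(s)$ is increasing. On $I=(0,1)$ we use a multiplicative update, in the spirit of \cite{hvl}:
\begin{equation}\label{eq:mult}
x_\ell(t+1)=x_\ell(t)\,T(x_\ell(t))/X(t).
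\end{equation}
Its target is $B(e^{-y})=1-e^{-h}$, where $h$ solves $T(h)=h+y$ if $y<1$, and $h=0$ otherwise. This target is continuous, and $B(1)>0$.

\emph{Rate.} Let $p/2\le B\le2p$ and $B\ne p$, so that $y<1$. Write $x=x(p)$, and let $x'$ be the updated load. Then
\[
\ln\frac{x'}x=\ln\frac{T(x)}{x+y}=\int_x^h\Big(\gamma(s)+\frac s{s+y}\Big)\frac{ds}s .
\]
Every $s$ between $x$ and $h$ is at least $p/2$. Since $y<1$, the bracket is at least $\lambda=\min\{1,2\kappa(p)+2p\}$. So the load moves in the direction of $h$ at least as far as $x^{1-\lambda}h^\lambda$. If $\lambda=1$, then \eqref{eq:rate} follows.

Otherwise, $p<1/2$ and $\lambda\ge2\kappa(p)$. If $B>p$, we use that $\ln(1-e^{-s})$ is concave in $\ln s$, and get
\[
F\ge p(B/p)^\lambda\ge p+\lambda p(B-p)/B\ge p+\lambda(B-p)/2 .
\]
If $B<p$, the AM--GM inequality gives $x-x'\ge\lambda(x-h)$, so
\[
p-F\ge(1-p)(x-x')\ge\lambda(p-B)/2 .
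\]
Thus \eqref{eq:rate} holds in all cases.

\emph{Equilibrium.} Since $B(1)>0$, some node has $x_\ell>0$, and so $X=T(x_\ell)<1$. Then every node has a positive load with $T(x_\ell)=X$. All loads therefore equal the unique root $x^*$ of $Nx=T(x)$. As $x^*\le1/N$, we have $Nx^*\to1$, and the age is
\[
\frac{e^{(N-1)x^*}}{1-e^{-x^*}}=(1+o(1))eN .
\]

\emph{Convergence.} By \eqref{eq:mult}, $X(t+1)$ is a weighted average of the numbers $T(x_\ell(t))$. So $T(1)\le X(t)\le1$ for $t\ge3$. The update preserves the order of the loads, and $r=x_{\max}/x_{\min}$ obeys
\[
r(t+1)=r(t)\,T(x_{\max}(t))/T(x_{\min}(t))\le r(t).
\]
Hence for $t\ge3$ all loads lie in $[s_0,1]$, where $s_0=T(1)/(Nr(1))$. This interval also contains $x^*$. On it,
\[
\gamma_0:=\min\{1/2,\,2\kappa(2s_0)\}\le\gamma\le1/(1+s_0).
\]
The lower bound gives $\ln r(t+1)\le(1-\gamma_0)\ln r(t)$, so $r(t)\to1$. Consequently $x_1(t+1)=(1+o(1))T(x_1(t))/N$, and the upper bound gives
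\[
\Big|\ln\frac{x_1(t+1)}{x^*}\Big|\le\frac1{1+s_0}\Big|\ln\frac{x_1(t)}{x^*}\Big|+o(1).
\]
So all loads converge to $x^*$.

\section{Proof of Theorem~\ref{thm:osc}}
Let $\theta=1-\kappa$ and $L=\ln(1/\theta)$. An averaging rule keeps $\bP(t)$ in $(0,1)^N$. Its target $B(q)$ is the unique root of $G(p,q)=p$. This root is continuous in $q$, and $B(1)>0$. Moreover, $G\ge B$ for $p\le B$, and $G\le B$ for $p\ge B$.

\subsection{Lower Bound}
Suppose that the bound fails. Then for some $0<C<\sqrt{8L}$ and all large $n$,
\begin{equation}\label{eq:M}
\ln\bar A(n+1)\le M(n):=\exp(C\sqrt{\ln n}).
\end{equation}
Fix $\epsilon\in(0,\kappa)$ such that $L'=-\ln(\theta+\epsilon)$ satisfies $C^2<8L'$. Constants below may depend on the rule, $C$ and $\epsilon$. With $b$ and $f_n$ as before, define for $v\ge1$
\[
W(v)=\max\{y\ge0:\ y\le v\,b(y)\}\in(0,v].
\]
Then $W$ is non-decreasing, $b(W(v))=W(v)/v$, and $b(y)\le y/v$ for $y\ge W(v)$.

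\emph{Step 1: $W(w)\le2M(w)$ for large $w$.} If $nx(a)=W(n)$, then $a\le b(W(n))$, so $f_n(a)\ge a$. Either $f_n$ has a fixed point in $[a,1)$, or the orbit of $a$ is increasing. In both cases $\bar A(n+1)\ge e^{W(n)}$. Now use \eqref{eq:M} with $n=\lceil w\rceil$. In particular $W(w)=o(w)$, which implies that $b(y)\to0$ as $y\to\infty$.

\emph{Step 2: if $w$ is large, $1\le v\le w$ and $W(w)\le e^{L'}W(v)$, then}
\begin{equation}\label{eq:jump}
(w/v)\,W(v)=O(M(w)).
\end{equation}
Let $n=\lfloor\epsilon w/2\rfloor$. If $v>n$, Step 1 suffices, so assume $v\le n$. Define $a\le a_0$ by $nx(a)=W(v)$ and $nx(a_0)=W(w)$. Then $(\theta+\epsilon)a_0\le a$.

For $p\ge a_0$, the target $b(nx(p))$ is at most $\epsilon p$. For $p\le1/2$, this follows from $b(nx(p))\le nx(p)/w$. For $p>1/2$, it follows from $b(y)\to0$. Hence
\begin{equation}\label{eq:down}
\theta p\le f_n(p)\le(\theta+\epsilon)p\qquad(p\ge a_0),
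\end{equation}
and so $f_n(a_0)\le a$. Also $a\le W(v)/v=b(W(v))$, which gives
\[
f_n(a)\ge z:=\kappa W(v)/v,\qquad z<1 .
\]
It is enough to show that $nz=O(M(w))$. If $\theta z\le a_0$, this follows from Step 1.

Otherwise, as long as $a_i\le\theta z$, use \eqref{eq:down} and continuity to choose $a_{i+1}\in[a_i/(\theta+\epsilon),a_i/\theta]$ with $f_n(a_{i+1})=a_i$. This stops at some $k\ge1$ with $\theta z<a_k\le z$. Since $a_0\ge W(1)/(2n)$, we have $k=O(\ln n)$.

Put $J_0=[a,a_0]$ and $J_i=[a_{i-1},a_i]$. Then $f_n(J_i)\supseteq J_{i-1}$ for $1\le i\le k$, and $f_n(J_0)\supseteq[a,z]\supseteq J_k$. So $f_n^{k+1}(J_k)\supseteq J_k$, and $f_n^{k+1}$ has a fixed point in $J_k$. This point is at least $\theta^2z$. If all nodes start there, one frame in every $k+1$ has age at least $\exp(n\theta^2z)$. By \eqref{eq:M}, $n\theta^2z\le M(n)+\ln(k+1)=O(M(w))$, which proves \eqref{eq:jump}.

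\emph{Step 3: contradiction.} Let $u(s)=\ln W(e^s)$. By \eqref{eq:jump}, if $0\le s\le s'$, $s'$ is large and $u(s')-u(s)\le L'$, then
\begin{equation}\label{eq:u}
s'-s+u(s)\le C\sqrt{s'}+O(1).
\end{equation}
If $u$ were bounded, we could fix $s$ and let $s'\to\infty$, violating \eqref{eq:u}. So the numbers $s_j=\sup\{s:u(s)\le jL'\}$, $j\ge1$, are finite, and they tend to infinity. In \eqref{eq:u}, let $s\downarrow s_j$ and $s'\uparrow s_{j+1}$. If $s_j=s_{j+1}$, let $s=s'\downarrow s_j$ instead. With $\sigma_j=\sqrt{s_j}$, we get
\[
\sigma_{j+1}^2-\sigma_j^2+jL'\le C\sigma_{j+1}+O(1).
\]
This first shows that $\sigma_{j+1}-\sigma_j=O(1)$, and then that
\[
\sigma_{j+1}-\sigma_j\le\frac C2-\frac{jL'}{2\sigma_j}+o(1).
\]
By the AM--GM inequality, $\sigma_j/j+jL'/(2\sigma_j)\ge\sqrt{2L'}>C/2$. So for some $\delta>0$ and all large $j$,
\[
\frac{\sigma_{j+1}}{j+1}\le\frac{\sigma_j}j-\frac\delta{j+1}.
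\]
Since the harmonic series diverges, $\sigma_j$ becomes negative, a contradiction.

\subsection{Upper Bound}
Let $G(p,q)=\tilde g(X)$, where $X=-\ln((1-p)q)$ and
\[
\tilde g(X)=\tfrac12\exp\big(-(\ln\max\{X,1\})^2/(2L)\big).
\]
Fix $\epsilon\in(0,1/2)$, and let $N$ be large. Let $R>1$ solve $N\tilde g(R)=R$. Then $R\to\infty$ and $\ln R\le\sqrt{2L\ln N}$. So we may assume that $R\le\epsilon N/2$ and $R_0:=\theta(1-\epsilon)R\ge1$.

From any start, the differences $p_\ell-p_1$ tend to zero, and $S=\sum_\ell p_\ell$ obeys
\[
S(t+1)=\theta S(t)+\kappa N\tilde g(X(t)).
\]
Let $t$ be large. If $S(t)<(1-\epsilon)R$, then all $p_\ell\le\epsilon$ and $X(t)\le S(t)/(1-\epsilon)<R$. In this case $S(t+1)\ge S(t)+\kappa\epsilon R$. If $S(t)\ge(1-\epsilon)R$, then $S(t+1)\ge R_0$. Hence $X(t)\ge S(t)\ge R_0$ for all sufficiently large $t$. From then on,
\[
N\tilde g(X(t))\le N\tilde g(R_0)\le R\,e^{\ln(R/R_0)\ln R/L}=R^{2+\epsilon'},
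\]
where $\epsilon'=-\ln(1-\epsilon)/L$. So $\limsup_tS(t)\le R^{2+\epsilon'}=N^{o(1)}$.

Eventually, therefore, every $p_\ell$ lies in $[1/(2N),1/2]$, and $X\le3R^{2+\epsilon'}$. It follows that $\bar A(N)\le2N\exp(3R^{2+\epsilon'})$, and hence
\[
\limsup_{N\to\infty}\frac{\ln\ln\bar A(N)}{\sqrt{\ln N}}\le(2+\epsilon')\sqrt{2L}.
\]
The rule does not depend on $\epsilon$, so letting $\epsilon\to0$ completes the proof.

\end{document}
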